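# A SHORT PROOF OF PSEUDO-LIPSCHITZ STABILITY IN NONLINEAR SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huy, Wong and Yao proved that the solution map of a parametric semi-infinite program is pseudo-Lipschitz at a point where it is inner semicontinuous and the extended Nürnberger condition holds. Their setting has finitely many variables, a compact index set, and uniformly Lipschitz, prox-regular data with upper semicontinuous subdifferentials and with continuity in the index at the reference point. We give a short proof under the same hypotheses. The constraints are grouped into finitely many suprema, and an elementary fact about moving polytopes shows that all nearby minimizers are sharp with one constant. The Lipschitz estimate follows with an explicit modulus. Prox-regularity is used only to know that one subdifferential of the objective is convex.

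2020 *Mathematics Subject Classification.* 90C34, 90C31, 49J52, 49J53.

*Key words and phrases.* Semi-infinite optimization, Nürnberger condition, sharp minimizer, Lipschitz stability.

## 1. Introduction

Let $P$ be a Banach space, $X=\mathbb R^n$, $\Omega\subset X$ a closed set and $T$ a nonempty compact metric space. For functions $f,g_t\colon P\times X\to\mathbb R$ $(t\in T)$, we study the *parametric semi-infinite problem*

$$\min f(p,x)\quad\text{subject to}\quad x\in G(p),\tag{1.1}$$

whose *constraint mapping* is

$$G(p):=\{x\in\Omega\mid g_t(p,x)\le 0\ \text{ for all } t\in T\}\tag{1.2}$$

and whose *solution map* is

$$S(p):=\{x\in G(p)\mid f(p,x)\le f(p,y)\ \text{ for all } y\in G(p)\}.\tag{1.3}$$

The pseudo-Lipschitz property of solution maps goes back to Aubin [1]. For linear semi-infinite programs, Nürnberger [13] characterized the persistence of strongly unique solutions by a condition which says, roughly, that optimality cannot be certified by fewer than $n$ active constraints. Cánovas, Klatte, López and Parra [3] showed that a condition of this type implies the pseudo-Lipschitz property for canonically perturbed convex programs, and is equivalent to it for linear ones; see also [2] and [4, Theorem 3]. Convex function perturbations and vector problems are treated in [10] and [8].

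Huy, Wong and Yao [9, Theorem 4.2] extended the sufficiency result to nonsmooth nonconvex problems. Their proof, the only one we know in this generality, has three stages. A Karush–Kuhn–Tucker (KKT) theorem is first derived from a multiplier rule in [16], Clarke's integral formula for the generalized gradient of a supremum, and a mean value theorem for vector measures. Nearby solutions are then shown to have KKT representations with $n$ linearly independent constraint subgradients. Finally, two sequences of such representations are passed to the limit and compared by means of the prox-regularity of $f$, $g_t$ and $\Omega$.

In this paper we prove the same theorem without measures, limits of multipliers or estimates from prox-regularity. The idea is as follows. At a minimizer in the interior of $\Omega$, the origin is a convex combination of subgradients of the objective and the active constraints. Move these subgradients along segments to the slopes given by the mean value theorem. The Nürnberger condition keeps the boundary of the moving polytope away from a fixed ball about the origin, so the ball stays inside. This makes the minimizer sharp, and sharpness gives the Lipschitz estimate. The same argument accommodates an arbitrary closed $\Omega$.

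The ingredients have classical antecedents. Passing from a Haar-type condition to strong uniqueness, and from there to Lipschitz continuity, is the route to the theorems of Newman–Shapiro and Freud in Chebyshev approximation [12], [5, Chapter 3], [11]. Strong uniqueness also figures in [13] and [3]. Combining an enlarged generalized gradient with the mean value theorem is the device of Clarke's inverse function theorem [6]. Lemma 3.1 is a relative of the known fact that all systems of representatives of a separated family of convex sets have the same order type; see [14, Section 2]. Our contribution is to combine these ideas into a direct proof for (1.1).

Section 2 lists the textbook facts that we use. Section 3 proves an optimality condition for finitely many constraints, and Section 4 deduces the theorem from it. Smooth and convex problems are discussed in Section 5.

## 2. Basic definitions and preliminaries

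We write $\mathbb B$ for the closed unit ball of $X$, and $\operatorname{co}A$ and $\operatorname{cone}A$ for the convex hull and the convex conical hull of $A$, with $\operatorname{cone}\emptyset=\{0\}$. We put $\langle A,z\rangle:=\{\langle w,z\rangle\mid w\in A\}$. In a *convex combination of $n$ points*, repetitions are allowed.

The symbols $N(x;\Omega)$ and $\partial\varphi(x)$ denote the limiting (Mordukhovich) normal cone and subdifferential [15], and $\partial_x$ is the subdifferential in the variable $x$. For locally Lipschitz $\varphi$, the set $\partial\varphi(x)$ is nonempty and compact, and its convex hull is Clarke's generalized gradient. For convex $\varphi$ it is the subdifferential of convex analysis. In particular, the support function $z\mapsto\max\langle K,z\rangle$ of a nonempty compact convex set $K$ has subdifferential $K$ at the origin.

**Proposition 2.1.** *Let $\varphi$ be Lipschitz on an open convex set $U\subset X$, and let $x,y\in U$.*

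(a) [7, Theorem 2.3.7] *There is $c\in[x,y]$ with $\varphi(y)-\varphi(x)\in\langle\operatorname{co}\partial\varphi(c),y-x\rangle$.*

(b) [15, Theorem 8.15] *If $x$ is a local minimizer of $\varphi$ on $\Omega$, then $0\in\partial\varphi(x)+N(x;\Omega)$.*

(c) [15, Proposition 6.6] *The mapping $N(\cdot\,;\Omega)$ has closed graph in $\Omega\times X$.*

Prox-regularity is defined in [15, Section 13.F], and we need only one immediate consequence. If $\varphi$ is prox-regular at $x$, then for each $u\in\partial\varphi(x)$ there is $r\ge0$ such that

$$\varphi(y)\ge\varphi(x)+\langle u,y-x\rangle-\tfrac r2\|y-x\|^2\quad\text{for all $y$ near }x.$$

Thus $\partial\varphi(x)$ coincides with the Fréchet subdifferential, and so it is convex.

A multifunction $F$ is *upper semicontinuous* (usc) at $a$ if every open set that includes $F(a)$ also includes $F(a')$ for all $a'$ near $a$. A usc multifunction with compact values maps compact sets to compact sets.

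## 3. Necessary optimality condition

The geometric part of the proof is contained in the following lemma.

**Lemma 3.1.** *Let $D_j$ $(j\in J)$ be finitely many nonempty convex subsets of $X$. Let $Q$ be a connected neighborhood of $0$ that contains no convex combination of $n$ points of $\bigcup_jD_j$. If $Q$ meets $\operatorname{co}\bigcup_jD_j$, then*

$$Q\subset\operatorname{co}\{w_j\mid j\in J\}\quad\text{for every choice of } w_j\in D_j .$$

*Proof.* Choose $u_j\in D_j$ such that $Q$ meets $\operatorname{co}\{u_j\mid j\in J\}$, and put

$$K_s:=\operatorname{co}\{(1-s)u_j+sw_j\mid j\in J\},\qquad 0\le s\le1 .$$

A boundary point of $K_s$ lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of $n$ of the points $(1-s)u_j+sw_j\in D_j$. So the connected set $Q$ misses the boundary of $K_s$, and either $Q\subset K_s$ or $Q\cap K_s=\emptyset$.

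Take $r>0$ with $r\mathbb B\subset Q$. The distance $d(0,K_s)$ is $0$ in the first case and at least $r$ in the second. It is continuous in $s$, and the first case holds at $s=0$. Hence the first case holds at $s=1$. $\square$

Let $U\subset X$ be open and convex, and consider the problem

$$\min h_0(x)\quad\text{subject to}\quad x\in\Omega\cap U,\quad h_j(x)\le0\ \ (j=1,\dots,m).\tag{3.1}$$

We assume that there are nonempty compact convex sets $D_0,\dots,D_m\subset X$ with

$$h_j(y)-h_j(x)\in\langle D_j,y-x\rangle\qquad(x,y\in U,\ \ j=0,\dots,m),\tag{3.2}$$

and we put $D:=D_0\cup\dots\cup D_m$.

**Theorem 3.2.** *Assume (3.2), and let $x$ be a minimizer of (3.1). Let $Q$ be a connected set that includes the open ball of radius $\alpha>0$ about $0$ and contains no convex combination of $n$ points of $D$. If*

$$\operatorname{co}D\cap\big(-N(x;\Omega)\big)\subset Q,\tag{3.3}$$

*then*

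$$\alpha\|y-x\|\le\max\{h_0(y)-h_0(x),\,h_1(y),\dots,h_m(y)\}\quad\text{for all }y\in U .$$

*Proof.* Let $J:=\{0\}\cup\{j\ge1\mid h_j(x)=0\}$ and $K:=\operatorname{co}\bigcup_{j\in J}D_j$. Suppose that $y\in\Omega$ is close to $x$ and $\max\langle K,y-x\rangle<0$. Then (3.2) gives $h_j(y)<h_j(x)$ for $j\in J$, and the other constraints hold at $y$ by continuity. This contradicts the optimality of $x$. Hence $x$ is a local minimizer of $y\mapsto\max\langle K,y-x\rangle$ on $\Omega$, and Proposition 2.1(b) gives $0\in K+N(x;\Omega)$. By (3.3), $Q$ meets $K$.

Now let $y\in U$. By (3.2), there are $w_j\in D_j$ with $h_j(y)-h_j(x)=\langle w_j,y-x\rangle$. By Lemma 3.1, the polytope $\operatorname{co}\{w_j\mid j\in J\}$ includes $Q$, and therefore $\alpha\mathbb B$. Thus

$$\alpha\|y-x\|\le\max_{j\in J}\langle w_j,y-x\rangle=\max_{j\in J}\big(h_j(y)-h_j(x)\big).$$

Since $h_j(x)=0$ for $j\in J\setminus\{0\}$, the assertion follows. $\square$

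## 4. Pseudo-Lipschitz property of the solution map

Fix $\bar p\in P$ and $\bar x\in S(\bar p)$, and put

$$\bar T:=\{t\in T\mid g_t(\bar p,\bar x)=0\},\qquad \bar N:=N(\bar x;\Omega).$$

**Definition 4.1.** The map $S$ is *pseudo-Lipschitz* at $(\bar p,\bar x)$ if there are $\kappa>0$ and neighborhoods $V$ of $\bar p$ and $U$ of $\bar x$ such that $d(y,S(p))\le\kappa\|p-q\|$ for all $p,q\in V$ and $y\in S(q)\cap U$. It is *inner semicontinuous* at $(\bar p,\bar x)$ if for every sequence $p_k\to\bar p$ there are $x_k\in S(p_k)$, for large $k$, with $x_k\to\bar x$.

The assumptions of [9] are the following.

- (A1) $f$ is Lipschitz on a neighborhood of $(\bar p,\bar x)$.
- (A2) The functions $g_t$ are Lipschitz on a common neighborhood of $(\bar p,\bar x)$ with a common constant.
- (A3) The function $(t,p,x)\mapsto g_t(p,x)$ is continuous at $(\tau,\bar p,\bar x)$ for every $\tau\in T$. The mapping $(t,p,x)\mapsto\partial_xg_t(p,x)$ is usc for $t\in T$ and $(p,x)$ near $(\bar p,\bar x)$.
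- (A4) The mapping $\partial_xf$ is usc near $(\bar p,\bar x)$.
- (A5) $\Omega$ is prox-regular at $\bar x$. For each $p$ near $\bar p$, so are $f(p,\cdot)$ and, uniformly in $t$, the functions $g_t(p,\cdot)$.

Let $L>0$ be a common Lipschitz constant of $f$ and the $g_t$ with respect to $p$, valid near $(\bar p,\bar x)$. The first assertion below is [9, Theorem 4.2].

**Theorem 4.2.** *Suppose that* (A1)–(A5) *hold, together with the extended Nürnberger condition:*

(i) $0\notin\operatorname{cl}\operatorname{co}\bigcup_{t\in\bar T}\partial_xg_t(\bar p,\bar x)+\bar N$;

(ii) *for every $T_0\subset\bar T$ with $|T_0|<n$,*
$$-\partial_xf(\bar p,\bar x)\cap\Big[\operatorname{cone}\Big(\bigcup_{t\in T_0}\partial_xg_t(\bar p,\bar x)\Big)+\bar N\Big]=\emptyset .$$

*If $S$ is inner semicontinuous at $(\bar p,\bar x)$, then it is pseudo-Lipschitz there.*

*Moreover, with or without inner semicontinuity, there are $\alpha>0$ and open neighborhoods $V$ of $\bar p$ and $U$ of $\bar x$ such that, for all $p,q\in V$ and $x\in S(p)\cap U$,*

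$$\alpha\|y-x\|\le\max\Big\{f(p,y)-f(p,x),\ \sup_{t\in T}g_t(p,y)\Big\}\quad\text{for all }y\in U,\tag{4.1}$$

$$\alpha\|y-x\|\le L\|p-q\|\quad\text{for all }y\in S(q)\cap U.\tag{4.2}$$

We first merge (i) and (ii) into one condition. Put

$$C_f:=\operatorname{co}\partial_xf(\bar p,\bar x),\qquad C_t:=\operatorname{co}\partial_xg_t(\bar p,\bar x),$$

and let $E$ be the set of convex combinations of $n$ points of $C_f\cup\bigcup_{t\in\bar T}C_t$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.2, the distance $\rho$ between $E$ and $-\bar N$ is positive.*

*Proof.* By (A3), $\bar T$ is compact and $t\mapsto C_t$ is usc with compact values. So $E$ is compact. As $\bar N$ is closed, it is enough to show that $E$ misses $-\bar N$.

Suppose that a convex combination in $E$ belongs to $-\bar N$. If it gives no weight to points of $C_f$, it violates (i). Otherwise, merge its points from $C_f$ into one point $u\in C_f$ and divide by their total weight. At most $n-1$ other points remain, so

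$$-u\in\operatorname{cone}\Big(\bigcup_{t\in T_0}\partial_xg_t(\bar p,\bar x)\Big)+\bar N$$

for some $T_0\subset\bar T$ with $|T_0|<n$. By (A5), $C_f=\partial_xf(\bar p,\bar x)$, and so (ii) is violated. $\square$

*Proof of Theorem 4.2.* Fix $\alpha\in(0,\rho)$ and put $\varepsilon:=\rho-\alpha$.

*Step 1: reduction to finitely many constraints.* By (A3), each $\tau\in T$ has an open neighborhood $O_\tau$ such that, for all $t\in O_\tau$ and all $(p,x)$ in a neighborhood of $(\bar p,\bar x)$ depending only on $\tau$,

$$g_t(p,x)<0\ \ \text{ if }\tau\notin\bar T,\qquad\quad \partial_xg_t(p,x)\subset C_\tau+\varepsilon\mathbb B\ \ \text{ if }\tau\in\bar T.\tag{4.3}$$

Cover $T$ by finitely many sets $O_\tau$, and let $\tau_1,\dots,\tau_m$ be those of the chosen indices $\tau$ that lie in $\bar T$. Take open balls $V$ about $\bar p$ and $U$ about $\bar x$ so small that the following hold on $V\times U$: (4.3) for all the chosen indices, the Lipschitz conditions (A1) and (A2), and, by (A4), the inclusion $\partial_xf(p,x)\subset C_f+\varepsilon\mathbb B$. Define

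$$h_0:=f,\quad D_0:=C_f+\varepsilon\mathbb B,\qquad h_j:=\sup_{t\in O_{\tau_j}}g_t,\quad D_j:=C_{\tau_j}+\varepsilon\mathbb B\quad(j=1,\dots,m).$$

The suprema are finite on $V\times U$, by (A2) and because $g_t(\bar p,\bar x)\le0$. For $p\in V$, (4.3) gives

$$G(p)\cap U=\{x\in\Omega\cap U\mid h_j(p,x)\le0,\ j=1,\dots,m\}.$$

Let $x,y\in U$ and $t\in O_{\tau_j}$. By Proposition 2.1(a), the difference $g_t(p,y)-g_t(p,x)$ lies in the compact interval $\langle D_j,y-x\rangle$. This interval does not depend on $t$, so it also contains $h_j(p,y)-h_j(p,x)$. The case $j=0$ is Proposition 2.1(a) itself. Thus the functions $h_j(p,\cdot)$ satisfy (3.2).

*Step 2: proof of (4.1).* Let $Q:=\{v\in X\mid d(v,-\bar N)<\alpha\}$. This set is open and star-shaped about $0$, and it includes the open ball of radius $\alpha$. Every convex combination of $n$ points of $D=\bigcup_jD_j$ lies in $E+\varepsilon\mathbb B$, hence outside $Q$ by the definition of $\rho$.

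The compact set $(\operatorname{co}D)\setminus Q$ misses $-\bar N$. By Proposition 2.1(c), we can shrink $U$ so that it misses $-N(x;\Omega)$ for all $x\in\Omega\cap U$. This is (3.3). So Theorem 3.2 applies to the functions $h_j(p,\cdot)$ at every $x\in S(p)\cap U$ with $p\in V$, and it yields (4.1).

*Step 3: the Lipschitz estimate.* Let $p,q\in V$, $x\in S(p)\cap U$ and $y\in S(q)\cap U$. By symmetry we may assume that $f(q,y)\le f(p,x)$. Since also $g_t(q,y)\le0$ for all $t$,

$$f(p,y)-f(p,x)\le f(p,y)-f(q,y)\le L\|p-q\|,$$
$$g_t(p,y)\le g_t(p,y)-g_t(q,y)\le L\|p-q\|.$$

So (4.1) implies (4.2). If $S$ is inner semicontinuous at $(\bar p,\bar x)$, we can shrink $V$ so that $S(p)\cap U\ne\emptyset$ for all $p\in V$. Then (4.2) gives the pseudo-Lipschitz property with $\kappa=L/\alpha$. $\square$

**Remark 4.4.** (a) Assumption (A5) was used only for the convexity of $\partial_xf(\bar p,\bar x)$, in the last line of the proof of Lemma 4.3. Theorem 4.2 therefore holds without (A5) if $\partial_xf(\bar p,\bar x)$ is replaced by its convex hull in (ii).

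(b) The argument in [9] uses the continuity of $t\mapsto g_t(p,x)$ at perturbed points, and a single prox-regularity constant along a sequence of parameters. Neither is explicit in (A1)–(A5), and neither is needed above.

(c) Under the hypotheses of the theorem, including inner semicontinuity, $p\mapsto S(p)\cap U$ is single-valued and Lipschitz near $\bar p$. Any constant greater than $L/\rho$ will do, after a suitable choice of neighborhoods.

(d) At $(\bar p,\bar x)$, the proof places $Q$, and with it the cone $-\bar N$, inside a polytope. The hypotheses of Theorem 4.2 thus force $\bar N=\{0\}$, which means that $\bar x$ is an interior point of $\Omega$ [15, Exercise 6.19].

**Example 4.5.** Let $P=X=\Omega=\mathbb R$, $(\bar p,\bar x)=(0,0)$ and $f(p,x)=2x-|x|$, with the single constraint $p-x\le0$. Here $\partial_xf(0,0)=\{1,3\}$, so (A5) fails, but Remark 4.4(a) applies. We have $E=\{-1\}\cup[1,3]$, $\rho=1$ and $L=1$. Since $S(p)=\{p\}$, the bound $L/\rho$ is the exact modulus in this example.

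## 5. Special cases

In this section $\Omega=X$. For smooth data, the Lipschitz continuity of the derivatives required in [9, Proposition 5.1] can be dropped.

**Proposition 5.1.** *Suppose that* (A1)–(A4) *hold, and that $f(\bar p,\cdot)$ and all $g_t(\bar p,\cdot)$ are strictly differentiable at $\bar x$. Assume condition* (ii) *of Theorem 4.2, and that some $\xi\in X$ satisfies $\langle\nabla_xg_t(\bar p,\bar x),\xi\rangle<0$ for all $t\in\bar T$. If $S$ is inner semicontinuous at $(\bar p,\bar x)$, then it is pseudo-Lipschitz there.*

*Proof.* The subdifferentials at $(\bar p,\bar x)$ are singletons. By (A3), the gradients of the active constraints form a compact set. Hence $\langle\cdot,\xi\rangle$ is negative on its closed convex hull, and (i) holds. Apply Remark 4.4(a). $\square$

For convex data, inner semicontinuity follows from (4.1); compare [9, Proposition 5.3] and [3, Theorem 10]. We state the Slater condition in uniform form, which is the usual form when $t\mapsto g_t(\bar p,x^0)$ is continuous.

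**Proposition 5.2.** *Suppose that* (A1)–(A3) *hold, and that all the functions $f(p,\cdot)$ and $g_t(p,\cdot)$ are convex. Assume condition* (ii) *of Theorem 4.2, and that $\sup_{t\in T}g_t(\bar p,x^0)<0$ for some $x^0\in X$. Then $S$ is single-valued and Lipschitz on a neighborhood of $\bar p$.*

*Proof.* Convexity gives (A5). Near $(\bar p,\bar x)$, the mapping $\partial_xf$ is bounded by (A1), and it has closed graph by the subgradient inequality. So (A4) holds. For $t\in\bar T$ and $w\in\partial_xg_t(\bar p,\bar x)$ we have

$$\langle w,x^0-\bar x\rangle\le\sup_{\tau\in T}g_\tau(\bar p,x^0)<0,$$

which gives (i). Thus (4.1) and (4.2) hold.

Take a ball $W:=\bar x+r\mathbb B\subset U$ with $r>0$. By convexity, the segment $[\bar x,x^0]$ contains a point $z\in W$ with

$$\sup_{t\in T}g_t(\bar p,z)<0,\qquad f(\bar p,z)\le f(\bar p,\bar x)+\alpha r/2.$$

For $p$ near $\bar p$ we have $z\in G(p)$. Hence $f(p,\cdot)$ attains its minimum over the compact set $G(p)\cap W$ at a point $y$, and $f(p,y)\le f(p,z)$. Applying (4.1) at $(\bar p,\bar x)$ gives

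$$\alpha\|y-\bar x\|\le\alpha r/2+2L\|p-\bar p\|,$$

which is less than $\alpha r$ for $p$ near $\bar p$. So $y$ is interior to $W$, and by convexity $y\in S(p)$. By (4.2), $y$ is the only point of the convex set $S(p)$ in the open set $U$. Therefore $S(p)=\{y\}$, and (4.2) is the required Lipschitz estimate. $\square$
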